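# Convergence rates of ergodic averages without shift-coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_k\}$ be a Markov chain with stationary distribution $\pi(\cdot)$, having geometric drift towards a set on which a one-step minorization condition holds. Roberts and Rosenthal (1997) bounded the total variation distance between $\frac1n\sum_{k=1}^n\mathcal L(X_k)$ and $\pi(\cdot)$ by means of shift-coupling. We give a self-contained proof of their bound which rests on two short inductions, and which constructs no coupling, split chain or stopping time. Under the same hypotheses, the proof also replaces a sum of two contributions by their maximum.

**Keywords.** ergodic averages, residual kernel, drift condition, minorization condition, computable bounds.

## 1. INTRODUCTION.

Drift and minorization conditions are a standard source of explicit error bounds for Markov chain Monte Carlo (see e.g. Meyn and Tweedie, 1994; Rosenthal, 1995). Bounds on $\mathcal L(X_n)$ itself need some further hypothesis to exclude periodicity. Roberts and Rosenthal (1997, Theorem 4) showed that for the averaged law $\frac1n\sum_{k=1}^n\mathcal L(X_k)$, geometric drift and a one-step minorization are enough. Jiang et al. (2020) later gave a version for multi-step minorizations, again through shift-coupling.

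The original proof has three parts. Two copies of the chain are built with auxiliary coin tosses, and joined at their respective regeneration times. The shift-coupling inequality (Aldous and Thorisson, 1993; Thorisson, 1994) reduces the problem to the tails of those times. The tails are then estimated from exponential moments of successive return times, using results of Rosenthal (1995). The last part can be shortened by the supermartingale argument of Rosenthal (2002), but the construction and the shift-coupling inequality remain.

In this paper, we prove the same theorem, with slightly better constants, without any of these tools. Subtracting the minorizing measure from the transition kernel $P$ leaves a residual kernel $R$, which agrees with $P$ on functions having mean zero under that measure. So we centre the ergodic sums at the minorizing measure instead of at $\pi$. They then satisfy a linear recursion driven by $R$, and solving it takes the place of the first two parts. An induction on the powers of $R$ takes the place of the third.

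The ingredients have a history. The residual kernel comes from Nummelin (1978) and Athreya and Ney (1978). Its agreement with $P$ on centred functions underlies known solutions of Poisson's equation (Nummelin, 1991; Glynn and Meyn, 1996). Hervé and Ledoux (2023, 2025) use it to avoid splitting and coupling when approximating $\pi$ and bounding those solutions. Our identity (3) is a summed form of the classical first-entrance decomposition (Nummelin, 1984). The closest statement we know is equation (2.18) of Glynn, Lin and Liu (2025), which is derived there by regeneration. Our Lemma 2 is a form of Rosenthal's tail estimate. What we contribute is the direct derivation of these two facts, and the resulting proof of the theorem.

Section 2 contains the recursion, which uses only minorization. Section 3 adds the drift condition and completes the proof. Section 4 gives two examples.

## 2. BOUNDS INVOLVING THE RESIDUAL KERNEL.

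Let $P$ be a Markov kernel on a measurable space $\mathcal X$, with stationary distribution $\pi$. Let $\nu=\mathcal L(X_0)$, so that $\mathcal L(X_k)=\nu P^k$. We write $\mu f=\int f\,d\mu$ and $Pf(x)=\int P(x,dy)f(y)$. The total variation distance is $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$, over measurable sets $B$.

Suppose that, for some measurable set $C$, some $\epsilon>0$ and some probability measure $Q$,

$$P(x,\cdot)\ \ge\ \epsilon\,Q(\cdot),\qquad x\in C. \tag{1}$$

The *residual kernel* is

$$R(x,\cdot)\ =\ P(x,\cdot)-\epsilon\,\mathbf 1_C(x)\,Q(\cdot).$$

It satisfies $0\le R\le P$, and $Rg=Pg$ for every bounded $g$ with $Qg=0$.

**Proposition 1.** *If* (1) *holds, then for every $n\ge1$,*

$$\Big\|\frac1n\sum_{k=1}^n\nu P^k-\pi\Big\|\ \le\ \frac1n\sum_{k=1}^n\max\big(\nu R^k\mathbf 1,\ \pi R^k\mathbf 1\big).$$

**Proof.** Fix a measurable set $B$, and put

$$f=\mathbf 1_B,\qquad c_k=QP^kf\in[0,1],\qquad g_n=\sum_{k=0}^{n-1}(P^kf-c_k),$$

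with $g_0=0$. Then $Qg_n=0$, so $Pg_n=Rg_n$. Since $P$ fixes constants,

$$g_{n+1}\ =\ f-c_n+Pg_n\ =\ f-c_n+Rg_n. \tag{2}$$

By induction, $g_n=\sum_{k=0}^{n-1}R^k(f-c_{n-1-k})$, and therefore

$$Pg_n\ =\ Rg_n\ =\ \sum_{k=1}^nR^k(f-c_{n-k}). \tag{3}$$

Now integrate against $\nu-\pi$. This measure annihilates constants, and $\pi P=\pi$, so the left side becomes $\sum_{k=1}^n\big(\nu P^k(B)-\pi(B)\big)$. On the right side, each $c=c_{n-k}$ satisfies $-c\le f-c\le1-c$, whence

$$(\nu-\pi)R^k(f-c)\ \le\ (1-c)\,\nu R^k\mathbf 1+c\,\pi R^k\mathbf 1\ \le\ \max\big(\nu R^k\mathbf 1,\ \pi R^k\mathbf 1\big).$$

Sum over $k$, and apply the result to both $B$ and its complement. ∎

**Remark.** In the construction of Roberts and Rosenthal, with regeneration times $T$ and $T'$, one has $\nu R^k\mathbf 1=\mathbf P(T>k)$ and $\pi R^k\mathbf 1=\mathbf P(T'>k)$. The shift-coupling inequality gives the bound $\frac1n\sum_{k=1}^n\mathbf P(\max(T,T')\ge k)$, so Proposition 1 is never weaker for these times. We do not use this interpretation in the proofs.

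## 3. DRIFT CONDITIONS.

Let $V:\mathcal X\to[1,\infty)$ be measurable, let $d\ge0$, and let $C=\{x:V(x)\le d\}$. In addition to (1), suppose that for some $0\le\lambda<1$ and $\Lambda<\infty$,

$$PV(x)\ \le\ \lambda V(x)+\Lambda\,\mathbf 1_C(x),\qquad x\in\mathcal X. \tag{4}$$

These are the hypotheses of Roberts and Rosenthal (1997, Theorem 4). They force $C\neq\emptyset$ and $\Lambda>0$, since otherwise $1\le P^kV\le\lambda^kV\to0$. Hence $\epsilon\le1$, and the constant

$$A=\sup_{x\in C}PV(x)$$

satisfies $1\le A\le\lambda d+\Lambda$.

**Lemma 2.** *Assume* (1) *and* (4)*, with $\epsilon<1$ and $\lambda>0$. Then for every integer $k\ge0$ and every real $t$,*

$$R^k\mathbf 1\ \le\ (1-\epsilon)^t+\lambda^{k-t}A^t\,V.$$

**Proof.** We use induction on $k$, for all $t$ at once. When $k=0$, the first term on the right is at least $1$ if $t\le0$, and the second is at least $1$ if $t\ge0$.

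Suppose the claim holds for $k$. If $x\notin C$, then $R\mathbf 1(x)=1$ and $RV(x)\le\lambda V(x)$. Applying $R$ to the claim for $(k,t)$ gives

$$R^{k+1}\mathbf 1(x)\ \le\ (1-\epsilon)^t+\lambda^{k-t}A^t\cdot\lambda V(x).$$

If $x\in C$, then $R\mathbf 1(x)=1-\epsilon$ and $RV(x)\le A\le AV(x)$. Applying $R$ to the claim for $(k,t-1)$ gives

$$R^{k+1}\mathbf 1(x)\ \le\ (1-\epsilon)^{t-1}(1-\epsilon)+\lambda^{k-t+1}A^{t-1}\cdot AV(x).$$

Both right sides equal $(1-\epsilon)^t+\lambda^{k+1-t}A^tV(x)$. ∎

We also need a standard moment bound (see e.g. Hairer, 2006), whose proof we include.

**Lemma 3.** *If* (4) *holds, then $\pi V\le\Lambda/(1-\lambda)$.*

**Proof.** Iterating (4) gives $P^kV\le\lambda^kV+\Lambda/(1-\lambda)$. By stationarity, for $0<m<\infty$,

$$\pi(V\wedge m)\ =\ \pi P^k(V\wedge m)\ \le\ \pi\Big(\Big(\lambda^kV+\frac{\Lambda}{1-\lambda}\Big)\wedge m\Big).$$

Let $k\to\infty$ by bounded convergence, and then $m\to\infty$ by monotone convergence. ∎

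Now take $t=rk$ in Lemma 2, integrate against $\nu$ and against $\pi$, and use Lemma 3. Substituting into Proposition 1 gives inequality (5) below, when $\epsilon<1$ and $\lambda>0$. The cases $\epsilon=1$ and $\lambda=0$ follow by continuity of the right side of (5), because (1) and (4) persist, with the same $A$, when $\epsilon$ is lowered or $\lambda$ is raised. We have proved

**Theorem 4.** *Let $P$ be a Markov kernel with stationary distribution $\pi$, satisfying the minorization condition* (1) *and the drift condition* (4)*, and let $A=\sup_C PV$. Then for every initial distribution $\nu$, every $0<r<1$ and every $n\ge1$,*

$$\Big\|\frac1n\sum_{k=1}^n\mathcal L(X_k)-\pi\Big\|\ \le\ \frac1n\sum_{k=1}^n\Big((1-\epsilon)^{rk}+\lambda^{(1-r)k}A^{rk}\max\Big(\nu V,\ \frac{\Lambda}{1-\lambda}\Big)\Big). \tag{5}$$

*In particular, we have the bound of Roberts and Rosenthal (1997, Theorem 4):*

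$$\Big\|\frac1n\sum_{k=1}^n\mathcal L(X_k)-\pi\Big\|\ \le\ \frac1n\sum_{k=1}^n\Big(2(1-\epsilon)^{rk}+\lambda^{(1-r)k}A^{rk}\Big(\nu V+\frac{\Lambda}{1-\lambda}\Big)\Big). \tag{6}$$

**Remarks.**

1. Put $\alpha=(1-\epsilon)^r$ and $\beta=\lambda^{1-r}A^r$. For small $r$ we have $\beta<1$, and then (5) is at most
$$\frac1n\Big(\frac{\alpha}{1-\alpha}+\frac{\beta}{1-\beta}\max\Big(\nu V,\ \frac{\Lambda}{1-\lambda}\Big)\Big). \tag{7}$$

2. No irreducibility, aperiodicity or regularity of the state space was assumed. That $C$ is a level set of $V$ was used only to bound $A$.

3. Letting $t$ range over all real numbers makes the induction in Lemma 2 close without boundary cases, and lets us put $t=rk$ without rounding. Sharper tail estimates are given by Roberts and Tweedie (1999) and Jerison (2019, Theorem 1.7), and may be inserted into Proposition 1 instead.

## 4. EXAMPLES.

### 4.1. A periodic chain on two points.

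Let $\mathcal X=\{0,1\}$, with $P(0,1)=P(1,0)=1$ and $\nu=\delta_0$. Then $\pi$ is uniform, and the averaged law is at distance $1/(2n)$ from $\pi$ when $n$ is odd. Take $C=\{0\}$, $\epsilon=1$ and $Q=\delta_1$. Then $R\mathbf 1=\mathbf 1_{\{1\}}$ and $R^2=0$, so Proposition 1 gives the bound $1/(2n)$. Thus the proposition holds with equality for every odd $n$.

We have not treated the variant with two minorization conditions in Roberts and Rosenthal's Theorem 6. This chain shows that its statement, as given in the preprint version, needs adjusting. In their notation, take $V\equiv1$, $C_1=\{0\}$, $C_2=\{1\}$, $\epsilon_1=\epsilon_2=\delta=d=\Lambda=1$, $\lambda=1/256$ and $r=1/4$. The stated bound is then $(\frac1{63}+\frac1{15})/n$, which is less than $1/(2n)$.

### 4.2. A normal autoregression.

Following Roberts and Rosenthal (1997, Section 4.1), let $P(x,\cdot)=N(x/2,\,3/4)$, $V(x)=1+x^2$ and $d=4$. Then $PV=\frac14V+\frac32$, so (4) holds with $\lambda=5/8$ and $\Lambda=9/8$, and $A=5/2$. (They list $\Lambda=3/4$, but the point $x=0$ requires $9/8$.) The transition densities from $C=[-\sqrt3,\sqrt3]$ have common mass $2\Phi(-1)>0.31$, where $\Phi$ is the standard normal distribution function. So we may take $\epsilon=0.31$.

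With $r=0.18$ we find $\alpha/(1-\alpha)<14.5$ and $\beta/(1-\beta)<4.06$. If $\nu V=2$, then (7) gives

$$\Big\|\frac1n\sum_{k=1}^n\mathcal L(X_k)-\pi\Big\|\ \le\ \frac{27}{n},$$

compared with $50/n$ from (6) with the same constants.
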